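# CLOCKJUMP: ONE JUMP IN NOISE LEVEL RECOVERS THE TAILS OF ANY FINITE-MOMENT TARGET FROM ITS EXACT SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-tailed jumps give a diffusion sampler polynomial tails, but these are the tails of the jumps, not of the data. We show that, with exact Gaussian scores, the right tails can be obtained without retraining, reference samples or a tail-index estimate. Our sampler, **ClockJump**, occasionally replaces the initial state by a distant one and raises the noise level to match. It needs only a moment bound $\mathbb E|X|^\alpha\le1$ for some known $\alpha>0$. For every such target, it reproduces the probability of *every event* up to a factor $1\pm\varepsilon$, and the factor tends to one in the tails. This holds for the reverse SDE and, with early stopping, for the probability-flow ODE. For early-stopped targets, the SDE version can be run without discretization error in an expected number of score calls that is polynomial in the dimension $d$ and in $\log(1/\varepsilon)$. We also find the sharp price among target-independent initializations. As $d\to\infty$, the log-variance at which jumps can become rare is $\sqrt{2d\log d}/\alpha$ for the SDE and $d/\alpha$ for the ODE. Finally, the continuous-time SDE keeps the correct tail index under any score error whose supremum norm is square-integrable over noise levels.

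## 1 INTRODUCTION

Diffusion models generate data by reversing a Gaussian noising process (Song et al., 2021). The standard guarantees control additive errors, such as total variation distance (Chen et al., 2026a;b). They say nothing about an event whose probability is below the error. In weather, insurance and finance, these are often the events of interest, so the error must be *relative*.

JumpSampler (Anonymous, 2026) attacks this problem without retraining, by adding sparse Student-$t$ jumps to a pretrained sampler. Under Lipschitz and non-collapse conditions, its output has a tail of order $r^{-\nu}$. However, $\nu$ is the parameter of the jumps, whatever the target may be. Other remedies also need the tail to be supplied from outside. Hammani & Boyer (2026) prove that early-stopped Brownian samplers have light tails even with exact scores, and that stable samplers inherit the index of their noise. Fassina et al. (2026) train a second model to provide the initialization. Cherkaoui et al. (2026) fit a radial correction to reference samples, which repairs the index but leaves the directions of extremes unchanged.

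An exact score determines the whole target. We therefore ask whether a single sparse jump rule, the same for all targets, can make the sampler extract the correct tail from it. It can, provided that the jump moves the *noise level* together with the state. Our contributions are as follows.

- **Relative Accuracy for All Events:** With exact scores and a known moment bound, ClockJump has density ratio $1\pm\varepsilon$ to the target (to the early-stopped target for the ODE). The ratio tends to one at infinity (Theorems 1 and 2). No Lipschitz condition or regular variation is assumed.
- **Sharp Thresholds:** Among all target-independent initializations followed by exact dynamics, we determine the required noise level in high dimension, including the leading constant of its logarithm. The SDE and the ODE have thresholds of different orders (Theorem 3).
- **Finite Cost and Stability:** For early-stopped targets and exact scores, the SDE guarantee is attained with polynomially many expected calls (Theorem 4). In continuous time, square-integrable uniform score errors preserve the tail index (Theorem 5).

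To our knowledge, no earlier diffusion sampler has a two-sided relative guarantee for all events over a class defined by a moment bound.

## 2 Background

### 2.1 Gaussian Diffusion Models

Let $X\sim P$ in $\mathbb R^d$ and $Y_t=X+B_t$, where $B$ is an independent Brownian motion. We call $t$ the noise level, or *clock*. Write $\phi_t$ for the density of $\mathcal N(0,tI_d)$ and $p_t=P*\phi_t$. Let $\pi_t(\cdot\mid y)$ be the law of $X$ given $Y_t=y$. Its mean is the denoiser $D(y,t)=y+t\nabla\log p_t(y)$.

Run from $(y,t)$ down to level $0$, the reverse SDE
$$\mathrm dY_t=-\nabla\log p_t(Y_t)\,\mathrm dt+\mathrm d\bar B_t$$
returns a sample of $\pi_t(\cdot\mid y)$. The probability-flow ODE $\dot y=-\frac12\nabla\log p_t(y)$ transports the densities $p_t$ to one another. Variance-preserving models and Gaussian rectified flows differ from this setting by a rescaling of space and time.

We will use the likelihood ratios
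$$\mathcal L_x(y,t)=\frac{\phi_t(y-x)}{\phi_t(y)},\qquad M(y,t)=\frac{p_t(y)}{\phi_t(y)}=\int\mathcal L_x(y,t)\,P(\mathrm dx).$$

### 2.2 Start Laws and Distortion

A *start law* is a probability measure $\mu$ on pairs $(y,t)\in\mathbb R^d\times(0,\infty)$. The standard one takes $t=T$ and $y\sim\phi_T$. Started from $\mu$, the exact SDE has output law $Q$ with
$$q(x):=\frac{\mathrm dQ}{\mathrm dP}(x)=\int\frac{\mathcal L_x}{M}\,\mathrm d\mu. \tag{1}$$

For $\alpha>0$, let $\mathcal P_\alpha=\{P:\mathbb E|X|^\alpha\le1\}$. Any target with a finite moment of positive order belongs to such a class after rescaling. The *SDE distortion* of $\mu$ is the least $K\in[1,\infty]$ such that
$$K^{-1}P\le Q\le KP\qquad\text{for all }P\in\mathcal P_\alpha .$$
The *ODE distortion* is defined in the same way, by following the flow to a level $\tau\in(0,1]$ and comparing with $p_\tau$. It does not depend on $\tau$, because the flow is invertible. Further related work is discussed in Appendix A.

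## 3 Method

### 3.1 Motivation

One might hope that a sufficiently heavy-tailed prior, or heavy-tailed noise, would serve all targets. Both fail even with perfect denoising.

**Proposition 1** (Fixed and bounded clocks have infinite distortion)**.**

*(a) Let $\alpha<d$. Take additive noise with any everywhere positive density, draw the noisy state from any fixed prior, and sample the exact posterior. The distortion over $\mathcal P_\alpha$ is infinite.*

*(b) For Gaussian noise and all $\alpha$ and $d$, every start law with a bounded clock has infinite SDE distortion.*

*Proof.* See Appendix B.2. □

Equation 1 suggests what to do instead. We want $\int\mathcal L_x\,\mathrm d\mu=1$ for every $x$, and we want $M\approx1$ where this integral has its mass. Imagine watching pure noise descend from $t=\infty$, and starting the sampler the first time its norm looks too large. Stopping gives the first property exactly. Stopping early enough gives the second.

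### 3.2 Clock-Augmented Jumps

Fix $\nu\in(0,\alpha)$ and a base level $T\ge e$.

**Stochastic samplers.** Put $h=\frac14\log(\alpha/\nu)$ and $t_j=Te^{jh}$. For a path $Y$, call $j\ge1$ an *exceedance* if
$$|Y_{t_j}|^2/t_j>d+\nu\log t_j. \tag{2}$$
Let $J$ be the largest exceedance, with $J=0$ if there is none. The start law is the law of $(Y_{t_J},t_J)$ for the pure-noise path $Y=B$. Appendix B.3 shows how to sample it exactly without score calls.

**Deterministic samplers.** The clock is an explicit function of a Gaussian seed $z$:
$$t(z)=\max\{T,\ e^{|z|^2/\nu}\}. \tag{3}$$

**Algorithm 1** ClockJump

> **Require:** pretrained score, $\alpha$, $\nu$, $T$.
> 1. *SDE:* draw $(y,t)=(B_{t_J},t_J)$. *ODE:* draw $z\sim\mathcal N(0,I_d)$ and set $t=t(z)$, $y=\sqrt t\,z$.
> 2. Run the unchanged base dynamics from state $y$ at noise level $t$.
> 3. **Return** the final state.

We say that a *jump* occurs when $t>T$. In fixed dimension, both versions have $\mathbb P(\sqrt t>r)=r^{-\nu+o(1)}$, so the jumps are heavy-tailed. Their index need not match that of the target.

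## 4 Theoretical Analysis

Throughout, $c,C>0$ depend only on $\alpha$ and $\nu$ unless stated otherwise, and may change from line to line. Scores are exact except in Section 4.4. We write
$$\psi(w)=\frac{w^2}{d+w}.$$

### 4.1 Tail Recovery

**Theorem 1** (Pointwise accuracy of the SDE)**.** *Let $\log T\ge\sqrt d$. For every $P\in\mathcal P_\alpha$ and every $x\in\mathbb R^d$,*
$$|q(x)-1|\le C\exp\big(-c\,\psi(\log\max\{T,|x|\})\big). \tag{4}$$
*The probability of a jump is at most $C\sqrt d\,\exp(-\psi(\nu\log T)/4)$.*

*Proof.* See Appendix B.4. □

**Corollary 1** (All events and all tails)**.** *Let $\varepsilon\in(0,\frac12]$ and $\Lambda=\log(2d/\varepsilon)$. For a sufficiently large $C_0=C_0(\alpha,\nu)$, set*
$$\log T=C_0\big(\sqrt{d\Lambda}+\Lambda\big). \tag{5}$$
*Then a jump has probability at most $\varepsilon$, and for every $P\in\mathcal P_\alpha$ and every Borel set $A$,*
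$$(1-\varepsilon)P(A)\le Q(A)\le(1+\varepsilon)P(A).$$
*Moreover, $Q(A_n)/P(A_n)\to1$ whenever $P(A_n)>0$ and $\operatorname{dist}(0,A_n)\to\infty$.*

*Proof.* Apply Theorem 1 with $\psi(w)\ge\frac12\min\{w^2/d,w\}$. □

For a regularly varying target, the output thus has the correct tail index, slowly varying factor and angular measure. A light-tailed target remains light-tailed, although the jumps are not.

**Theorem 2** (Pointwise accuracy of the ODE)**.** *There is $T_0=T_0(\alpha,\nu)$ such that the following holds for $T\ge T_0$, $\tau\in(0,1]$ and $P\in\mathcal P_\alpha$. The output at level $\tau$ has a density $q_\tau$. Almost every point $x$ is produced by a unique seed $z$, and*
$$\left|\frac{q_\tau(x)}{p_\tau(x)}-1\right|\le C\,t(z)^{-c}\le CT^{-c}.$$
*Moreover, $t(z)\to\infty$ as $|x|\to\infty$. The probability of a jump is $\mathbb P(\chi^2_d>\nu\log T)$.*

*Proof.* See Appendix B.5. □

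### 4.2 Sharp Thresholds for Stochastic and Deterministic Samplers

The base level needed for sparse jumps grows with the dimension. No other start law improves its logarithm, even by a constant factor.

**Theorem 3** (Sharp noise thresholds)**.** *Fix $\alpha>0$ and let*
$$\ell_d=\frac{\sqrt{2d\log d}}{\alpha}\ \ \text{for the SDE},\qquad \ell_d=\frac d\alpha\ \ \text{for the ODE}.$$
*For each dynamics, the following hold as $d\to\infty$.*

*(i) Fix $\theta>1$ and $\nu\in(\alpha/\theta,\alpha)$. ClockJump with $\log T=\theta\ell_d$ has distortion $1+o(1)$ and jump probability $o(1)$.*

*(ii) Fix $\theta\in(0,1)$ and $K<\infty$. Uniformly over all start laws $\mu$ with distortion at most $K$,*
$$\mu(\log t\ge\theta\ell_d)\ge K^{-1}-o(1).$$

*Proof.* See Appendix B.6. □

Above the threshold, rare jumps give distortion tending to one. Below it, rare jumps cannot keep the distortion bounded, whatever prior and jump law are used.

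### 4.3 Finite Implementation

The clock is unbounded, and ordinary discretization bounds do not control relative error. Nevertheless, Corollary 1 can be realized at finite expected cost. We use the usual early-stopping convention, under which the target is the data law with a small amount of Gaussian noise added.

**Theorem 4** (Polynomially many score calls)**.** *Let $P\in\mathcal P_\alpha$ have the form $P^\circ*\phi_\tau$ with known $\tau\in(0,1]$, and choose $T$ by (5). There is an algorithm whose output has exactly the law $Q$ of Corollary 1. In expectation, it makes at most*
$$C\,d^3\log^3(T/\tau)$$
*calls to the exact scores $\nabla\log p_t$, $t\ge0$.*

*Proof.* See Appendix B.7. □

This is $d^{9/2}$ times a polynomial in $\log(d/(\varepsilon\tau))$, even for targets with infinite mean. We do not claim that the power of $d$ is optimal.

### 4.4 Distributional Stability

In the absence of a jump, ClockJump can be coupled to the base sampler exactly. For any network and any solver, their total variation distance is therefore at most the jump probability. The next result controls the error relative to the target.

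**Theorem 5** (Inexact scores)**.** *Take $P$ and $T$ as in Theorem 4. Let $\hat s(y,t)$ be continuous, locally Lipschitz in $y$ and of linear growth, locally uniformly in $t\ge0$. Let $\hat Q$ be the output law of the continuous-time ClockJump SDE with score $\hat s$, and put $e_t=\hat s(\cdot,t)-\nabla\log p_t$.*

*(i) If $\mathcal E=\frac12\int_0^\infty\|e_t\|_\infty^2\,\mathrm dt<\infty$, then for every $A$ with $P(A)>0$,*
$$\left|\sqrt{-\log\hat Q(A)}-\sqrt{-\log Q(A)}\right|\le\sqrt{\mathcal E}.$$
*In particular, $\log\hat Q(A_n)/\log P(A_n)\to1$ whenever $0<P(A_n)\to0$.*

*(ii) In general, $\mathrm{TV}(\hat Q,P)\le\varepsilon+\frac12\big(\int_0^\infty\mathbb E_{p_t}|e_t|^2\,\mathrm dt\big)^{1/2}$.*

*Proof.* See Appendix B.8. □

The tail index is thus preserved for every finite $\mathcal E$, however large.

## 5 Toy Example

Let $P=(1-a)\delta_0+a\delta_x$ with $a=|x|^{-\alpha}\le\frac12$. Since $\mathcal L_x/M\le\min\{2\mathcal L_x,1/a\}\le\sqrt{2\mathcal L_x/a}$, the standard start gives
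$$q(x)\le\sqrt2\,|x|^{\alpha/2}e^{-|x|^2/8T}.$$
As the rare mode moves away, the fraction of its mass that is recovered tends to zero. Under ClockJump it tends to one.

Informally, a jump lands near $x$ with probability about $|x|^{-\nu}$. At the new clock, the posterior weight of $x$ is about $a|x|^{\nu}$. The jump index cancels from the product, and the surplus jumps return to the origin.

## 6 Conclusion

A rare, target-independent jump in state and noise level lets exact Gaussian diffusion dynamics reproduce all probabilities in relative terms, under a moment bound alone. We determined the sharp noise level that this requires in high dimension.

The results have limits. They need accurate scores at arbitrarily large noise levels and distant states, and we do not show that training provides these. The lower bounds do not cover methods that consult the score before choosing a start. Theorem 4 assumes exact scores, while Theorem 5 assumes continuous time. We report no experiments.

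# APPENDIX

## A EXTENDED RELATED WORK

### A.1 Heavy Tails and Random Horizons

Yoon et al. (2023) and Pandey et al. (2024) train models with stable and Student-$t$ noise. Yang et al. (2026) obtain heavy-tailed noise by running Brownian motion on an independent random clock. Ye et al. (2022) end generation at a hitting time, and Christensen et al. (2025) use random horizons to obtain time-homogeneous denoising dynamics. These works define new generative models. We keep the Gaussian model and change only its start, with a clock that depends on the noise itself.

For total variation error and finite second moments, Chen et al. (2026b) need only $\widetilde O(\sqrt d)$ calls. Theorem 4 uses more calls and gives a guarantee for events of arbitrarily small probability.

### A.2 Sequential Analysis and Exact Simulation

Identity (9) below is an instance of Wald's likelihood-ratio identity. After time inversion, (2) is a curved boundary of the kind studied by Robbins & Siegmund (1970). Appendix B.3 uses the union sampler of Karp & Luby (1983), in the manner of record-breaking algorithms (Liu et al., 2019). The Poisson rejection step in Appendix B.7 is due to Beskos & Roberts (2005), and Chen et al. (2026a) applied this idea to line integrals of the score. Lemma 1 is a standard property of Rényi divergences (Mironov, 2017). The score bound in Lemma 2 is known in empirical Bayes theory (Jiang & Zhang, 2009).

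## B Proofs of Theorems

### B.1 Preliminary Estimates

Set $\rho=2^{1/\alpha}$. Every $P\in\mathcal P_\alpha$ satisfies $P(|X|>r)\le r^{-\alpha}$ and $P(|X|\le\rho)\ge\frac12$. The function $\psi$ is increasing, $\psi(w)\le w$, and $\psi(\theta w)\ge\min\{\theta,\theta^2\}\psi(w)$.

Let $W$ be noncentral chi-square with $d$ degrees of freedom and noncentrality $u$. Lemma 8.1 of Birgé (2001) states that each of the events
$$W\ge d+u+2\sqrt{(d+2u)v}+2v,\qquad W\le d+u-2\sqrt{(d+2u)v}$$
has probability at most $e^{-v}$. Consequently, for $w>0$,
$$\mathbb P(\chi_d^2>d+w)\le e^{-\psi(w)/4},\qquad \mathbb P(W\le d+u-w)\le e^{-w^2/(4d+8u)}. \tag{6}$$

**Lemma 1.** *Suppose $L=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ satisfies $\mathbb E_0L^p\le e^{p(p-1)k}$ for all $p>1$. If $0\le g\le1$ and $\mathbb E_0g\le e^{-A}$ with $A\ge k$, then $\mathbb E_1g\le e^{-(\sqrt A-\sqrt k)^2}$.*

*Proof.* Hölder's inequality gives $\mathbb E_1g\le e^{(p-1)k-(1-1/p)A}$. Take the infimum over $p>1$. □

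**Lemma 2.** *For any $P$, let $H(y,t)=-\log\int e^{-|x-y|^2/2t}P(\mathrm dx)$ and $\pi=\pi_t(\cdot\mid y)$.*

*(i) $\mathbb E_\pi|X-y|^2\le2tH(y,t)$. Hence $|\nabla\log p_t|\le\sqrt{2H/t}$, and $\sqrt{2H(\cdot,t)}$ is $t^{-1/2}$-Lipschitz.*

*(ii) $H(y',t')\le H(y,t)+\mathbb E_\pi|X-y'|^2/2t'$.*

*(iii) If $P\in\mathcal P_\alpha$, then $H(y,t)\le\log2+(|y|+\rho)^2/2t$.*

*Proof.* For (i), apply Jensen's inequality to $\mathbb E_\pi e^{|X-y|^2/2t}=e^{H(y,t)}$, and use $-\nabla H=\nabla\log p_t=\mathbb E_\pi(X-y)/t$. For (ii), apply it to $e^{H(y,t)-H(y',t')}\ge\mathbb E_\pi e^{-|X-y'|^2/2t'}$. For (iii), restrict the integral to $|x|\le\rho$. □

### B.2 Proof of Proposition 1

Suppose the distortion is at most $K<\infty$. We test on the laws $(1-a)\delta_0+a\delta_x$, which belong to $\mathcal P_\alpha$ when $a|x|^\alpha\le1$.

**(a)** Let $g$ be the noise density and $\mu$ the prior. Then
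$$q(x)=\int\frac{g(y-x)}{(1-a)g(y)+a\,g(y-x)}\,\mu(\mathrm dy)\in[K^{-1},K].$$
Put $\sigma=\mu/g$. Letting $a\to0$, Fatou's lemma gives $\int g(y-x)\sigma(\mathrm dy)\le K$ for all $x$. Let $\mathbb B_r$ be the centered ball of radius $r$, with $r$ so large that $\int_{\mathbb B_r}g\ge\frac12$. Integrating over $x\in n+\mathbb B_{2r}$ gives
$$\sigma(n+\mathbb B_r)\le2^{d+1}K|\mathbb B_r|\qquad\text{for all }n\in\mathbb R^d.$$

Now take $a=r^{-\alpha}\le\frac12$ and average $q(x)$ over $x\in\mathbb B_r$. Bound the integrand by $1/a$ when $|y-x|\le A$, and by $2g(y-x)/g(y)$ otherwise. This yields
$$\frac1K\le A^dr^{\alpha-d}+2\int_{|n|>A}g(n)\frac{\sigma(n+\mathbb B_r)}{|\mathbb B_r|}\,\mathrm dn\le A^dr^{\alpha-d}+2^{d+2}K\int_{|n|>A}g.$$
Letting $r\to\infty$ and then $A\to\infty$ gives a contradiction.

**(b)** The same use of Fatou's lemma in (1) gives
$$\int\mathcal L_x\,\mathrm d\mu\le K\qquad\text{for all }x. \tag{7}$$
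Fix $m\in(0,1)$ and take $a=|x|^{-\alpha}\le\frac12$. Then
$$\frac{\mathcal L_x}{1-a+a\mathcal L_x}\le2a^{m-1}\mathcal L_x^m=2a^{m-1}e^{-m(1-m)|x|^2/2t}\,\mathcal L_{mx}.$$
For $t\le t_x:=m^2|x|^2/(\alpha\log|x|^2)$, the right side is at most $2a^{(1-m)^2}\mathcal L_{mx}$. By (7), these starts contribute at most $2Ka^{(1-m)^2}$ to $q(x)$. Therefore
$$\int_{t>t_x}\mathcal L_x\,\mathrm d\mu\ge(1-a)\big(K^{-1}-2Ka^{(1-m)^2}\big). \tag{8}$$
As $|x|\to\infty$, the right side tends to $1/K$ and $t_x\to\infty$. The clock cannot be bounded. □

Inequalities (7) and (8) hold for every start law with SDE distortion at most $K$.

### B.3 Exact Sampling of the Start Law

By the law of the iterated logarithm, every path $x+B$ almost surely has finitely many exceedances. Let $E_i$ be the event that $i$ is an exceedance of $B$. Draw $B_{t_0}$, set $j=0$, and repeat the following with $b_j=\sum_{i>j}\mathbb P(E_i\mid B_{t_j})$.

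- If $b_j>1$, draw $B_{t_{j+1}}$ and advance to $j+1$.
- If $b_j\le1$, select $i>j$ with probability $\mathbb P(E_i\mid B_{t_j})$, and stop with the remaining probability. If $i$ is selected, draw $B_{t_{j+1}},\dots,B_{t_i}$ conditioned on $E_i$. Advance to $i$ if it is the first exceedance after $j$, and stop otherwise.

In the second case, each segment ending at the next exceedance is retained with exactly its Brownian probability. Hence the procedure stops with exactly the probability that no further exceedance exists. The last exceedance found, or $0$ if none was found, gives the pair $(B_{t_J},t_J)$.

By (6), $\mathbb Eb_j\to0$, so $\liminf b_j=0$ almost surely. Since there are finitely many exceedances, the procedure terminates.

### B.4 Proof of Theorem 1

Let $\mathbb P_x$ be the law of $Y=x+B$, and write $M_j=M(Y_{t_j},t_j)$.

**Step 1: an exact identity.** The event $\{J=j\}$ depends only on $(Y_{t_i})_{i\ge j}$. By the Markov property, $k_j(y)=\mathbb P_x(J=j\mid Y_{t_j}=y)$ does not depend on $x$. The start law has density $k_j\phi_{t_j}$ at level $t_j$, so (1) becomes
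$$q(x)=\sum_j\int\frac{k_j(y)\,\phi_{t_j}(y-x)}{M(y,t_j)}\,\mathrm dy=\mathbb E_x[1/M_J]. \tag{9}$$
Put $\ell=\log\max\{T,|x|\}$. We prove the stronger bound
$$\mathbb E_x|1/M_J-1|=\sum_j\mathbb E_x\big[|1/M_j-1|;\,J=j\big]\le Ce^{-c\psi(\ell)}. \tag{10}$$

**Step 2: an inverse moment.** Let $\bar x=\mathbb E[X\mid |X|\le\rho]$. Jensen's inequality gives $M(y,t)\ge\frac12\exp(\langle\bar x,y\rangle/t-\rho^2/2t)$. Since $|\bar x|\le\rho$ and $t_j\ge1$, a Gaussian integral yields
$$\|1+1/M_j\|_{L^2(\mathbb P_x)}\le Ce^{\rho|x|/t_j}. \tag{11}$$
Set $b=\alpha e^{-h}$. Call level $j$ *high* if $|x|^2\le b\,t_j\log t_j$, and *low* otherwise.

**Step 3: high levels.** Fix $\kappa\in(0,\frac12)$ with $\alpha(1-2\kappa)>b$. Let $j$ be high, $t=t_j$ and $r=t^{1/2-\kappa}$. Split $M_j=M'+M''$ by integrating $\mathcal L_{x'}$ over $|x'|\le r$ and over $|x'|>r$.

For $|x'|\le r$, the variable $\log\mathcal L_{x'}(Y_t,t)$ is Gaussian under $\mathbb P_x$. Its standard deviation is at most $t^{-\kappa}$, and its mean is at most $t^{-\kappa}\sqrt{b\log t}+t^{-2\kappa}$ in absolute value. Hence
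$$\mathbb E_x|M'-1|\le Ct^{-\kappa/2}+r^{-\alpha}.$$

For the other part, $\mathbb E_0M''=P(|X|>r)\le r^{-\alpha}$ and $\mathbb E_0\mathcal L_x^p=e^{p(p-1)|x|^2/2t}$. Apply Lemma 1 to the two laws of $Y_t$, with
$$g=\min\{M'',1\},\qquad A=\tfrac12\alpha(1-2\kappa)\log t,\qquad k=\tfrac12b\log t.$$
It gives $\mathbb E_x\min\{M'',1\}\le t^{-c}$. Thus $\mathbb E_x\min\{|M_j-1|,1\}\le Ct^{-c}$.

For any $M>0$ we have $|1/M-1|\le\min\{|M-1|,1\}(1+1/M)$. At a high level, $|x|/t\le\sqrt b$. Cauchy–Schwarz and (11) therefore give
$$\mathbb E_x|1/M_j-1|\le Ct_j^{-c}.$$
High levels satisfy $t_j\ge\max\{T,|x|/\sqrt b\}$, so their total contribution is at most $Ce^{-c\ell}\le Ce^{-c\psi(\ell)}$.

**Step 4: low levels.** If there are any, they form an initial segment $0\le j\le j_*$. Put $u_j=|x|^2/t_{j+1}$. At a low level, $u_j>\alpha e^{-2h}\log t_j$. Since $\nu=\alpha e^{-4h}$ and $\log t_j\ge1$,
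$$\nu\log t_{j+1}\le\nu e^h\log t_j<e^{-h}u_j.$$
On $\{J=j\}$, level $j+1$ is not an exceedance. Under $\mathbb P_x$, the variable $|Y_{t_{j+1}}|^2/t_{j+1}$ is chi-square with noncentrality $u_j$. So (6) gives
$$\mathbb P_x(J=j)\le e^{-c\psi(u_j)}.$$

Since $t_j\ge e^{\sqrt d}\ge d$, we have $|x|/t_j\le C\sqrt{u_j/d}$. By Cauchy–Schwarz and (11), the $j$th term of (10) is at most
$$C\exp\big(C\sqrt{u_j/d}-c\psi(u_j)\big)\le C'e^{-c'\psi(u_j)}.$$
For the last inequality, the square root is at most $1$ when $u_j\le d$, while $\psi(u_j)\ge u_j/2$ when $u_j>d$.

Level $j_*+1$ is high, so $t_{j_*}\ge\max\{T,c|x|\}$, and hence $u_{j_*}\ge c\ell$. Since $u_{j_*-i}=e^{hi}u_{j_*}$, we get $\psi(u_{j_*-i})\ge c(1+hi)\psi(\ell)$. Finally, $\psi(\ell)\ge\psi(\sqrt d)\ge\frac12$. Summing the geometric series over $i$ proves (10), and hence (4).

**Step 5: the jump probability.** Let $\psi_0=\psi(\nu\log T)$. Then $\psi(\nu\log t_j)\ge\psi_0(1+hj/\log T)$ and $\psi_0/\log T\ge c/\sqrt d$. By (6),
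$$\mathbb P_0(J=j)\le\exp\big(-\psi_0/4-cj/\sqrt d\big)\qquad(j\ge1). \tag{12}$$
Summing over $j$ finishes the proof. □

### B.5 Proof of Theorem 2

Use the coordinates $u=\log t$ and $z=y/\sqrt t$. The ODE and the true density become
$$\frac{\mathrm dz}{\mathrm du}=V:=-\frac{D}{2\sqrt t},\qquad f_u(z)=\phi_1(z)M.$$
The field is smooth, and has linear growth by Lemma 2. It therefore defines diffeomorphisms $\Psi_u$ from level $u_0=\log\tau$ to level $u$. ClockJump starts on the graph of $U(z)=\max\{\log T,|z|^2/\nu\}$.

**Estimates on the graph.** On the graph, $|z|^2\le\nu\log t$. Fix $\kappa\in(0,\frac12)$ with $\alpha(1-2\kappa)>\nu$, and write $w=x'/\sqrt t$. Then $\mathcal L_{x'}=e^{|z|^2/2-|w-z|^2/2}$.

If $|w|\le t^{-\kappa}$, then $|\mathcal L_{x'}-1|\le Ct^{-\kappa/2}$. The remaining points $x'$ have mass at most $t^{-\alpha(1-2\kappa)/2}$ and satisfy $(1+|w|)\mathcal L_{x'}\le(2+|z|)t^{\nu/2}$. Since $V=-(2M)^{-1}\int w\,\mathcal L_{x'}P(\mathrm dx')$, for large $T_0$ we obtain
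$$|M-1|+(1+|z|)|V|\le Ct^{-c}. \tag{13}$$

**Almost every trajectory crosses once.** Let $F(u)=u-U(\Psi_u(\xi))$, so that $F(u_0)<0$. By (13), for large $T_0$ both one-sided derivatives of $F$ are at least $\frac12$ at any zero. Hence $F$ has at most one zero.

If $\xi\sim f_{u_0}$, then $\Psi_u(\xi)$ has the law of $Z+e^{-u/2}X$ with $Z$ standard Gaussian. These laws are tight as $u\to\infty$, so $\mathbb P(F(u)>0)\to1$. A zero therefore exists for almost every $\xi$.

Let $G(\xi)$ be the crossing point. The map $G$ is a bijection from a set of full measure onto $\mathbb R^d$. Its inverse is the map from seeds to outputs.

**Change of variables.** Exclude the null set where $|G|^2=\nu\log T$. By the implicit function theorem, $G$ is continuously differentiable on the rest of its domain. Differentiating $G(\xi)=\Psi_{U(G(\xi))}(\xi)$ gives
$$(I-V\nabla U^{\top})\nabla G=\nabla\Psi_u\qquad\text{at }u=U(G).$$
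Conservation of mass gives $f_u(G)\det\nabla\Psi_u=f_{u_0}(\xi)$. The output density is therefore
$$\phi_1(G)\det\nabla G=\frac{f_{u_0}(\xi)}{M\,(1-\langle V,\nabla U\rangle)}.$$
Since $|\nabla U|\le2|z|/\nu$, the stated bound follows from (13).

By continuity, bounded sets of seeds give bounded sets of outputs. So $t(z)\to\infty$ as $|x|\to\infty$. The jump probability is immediate from (3). □

### B.6 Proof of Theorem 3

**Part (i).** Put $\theta'=\theta\nu/\alpha>1$. For the SDE, $\psi(\log T)\to\infty$ and $\psi(\nu\log T)/4=(\theta'^2/2+o(1))\log d$. Theorem 1 gives both claims. For the ODE, use Theorem 2 and $\mathbb P(\chi_d^2>\theta'd)\to0$.

**Part (ii) for the SDE.** Choose $m\in(0,1)$ with $m^9>\theta^2$. Averaging $\mathcal L_x$ over $x\sim\mathcal N(0,vI_d)$ gives
$$R_v(y,t)=\phi_{t+v}(y)/\phi_t(y).$$
By (7), $\int R_v\,\mathrm d\mu\le K$ for every $v>0$.

Let $\log v$ range over $I=[\theta\ell_d,\theta\ell_d+\sqrt d]$. With probability $1-o(1)$ we have $mvd\le|x|^2\le2vd$. On this event, for large $d$,
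$$\frac v{t_x}\le\frac{\alpha\log(2vd)}{m^3d}\le\beta_*:=\frac{\theta}{m^4}\sqrt{\frac{2\log d}{d}}.$$
Write $\beta=v/t$. Averaging (8) gives, uniformly for $\log v\in I$,
$$\int_{\beta<\beta_*}R_v\,\mathrm d\mu\ge K^{-1}-o(1). \tag{14}$$

We next compare $R_v$ with $R_{pv}$ for $p>1$. Put
$$\gamma=\frac\beta{1+\beta},\qquad\gamma'=\frac{p\beta}{1+p\beta},\qquad\omega=\frac\gamma{\gamma'}\le\frac1p+\beta.$$
We have $\log R_v=\gamma|y|^2/2t+\frac d2\log(1-\gamma)$, so $y$ cancels from $\log R_v-\omega\log R_{pv}$. The error bound for linear interpolation on $[0,\gamma']$ gives
$$\log(1-\gamma)-\omega\log(1-\gamma')\le\frac{(1-\omega)\gamma\gamma'}{2(1-\gamma')^2}.$$
Consequently, for all $(y,t)$,
$$R_v\le R_{pv}^{\,\omega}\,\Gamma^{1-\omega},\qquad\Gamma=\exp\big(\tfrac d4\,p\beta^2(1+p\beta)\big). \tag{15}$$

On $\{\beta\le d^{-2}\}$, take $p=d$. Then $\omega\le2/d$ and $\Gamma=1+o(1)$. Weighted AM–GM gives $R_v\le\frac2dR_{dv}+1+o(1)$. Here $t\ge v$, so this region contributes at most $\mu(\log t\ge\theta\ell_d)+o(1)$ to (14).

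On $\{d^{-2}<\beta<\beta_*\}$, take $p=1/m$. For large $d$ we have $\omega\le\sqrt m$ and $\Gamma\le d^{\theta^2/(2m^9)+o(1)}$. Weighted AM–GM now gives
$$R_v\le\frac{R_{pv}}{\log d}+(\log d)^{\omega/(1-\omega)}\,\Gamma\le\frac{R_{pv}}{\log d}+d^{1/2-c_1}$$
for some $c_1=c_1(\theta,m)>0$. This region contributes at most
$$\frac K{\log d}+d^{1/2-c_1}\mu(d^{-2}<v/t<1).$$
For each $t$, the last event confines $\log v$ to an interval of length $2\log d$. Its probability, averaged over $\log v\in I$, is thus at most $2\log d/\sqrt d$. The averaged contribution of this region is $o(1)$. Averaging (14) over $I$ proves the claim.

**Part (ii) for the ODE.** Averaging $\mu$ over rotations preserves both the law of $t$ and the bound on distortion. So assume $\mu$ is rotation invariant, and let $T_*=e^{\theta d/\alpha}$.

For $P=\delta_0$, the flow preserves $z=y/\sqrt t$. Hence the law of $z$ under $\mu$ has a density bounded by $K\phi_1$. We may write
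$$\mu(t\ge T_*,\,z\in\mathrm dz)=g(|z|^2)\phi_1(z)\,\mathrm dz,\qquad0\le g\le K.$$

Fix $\theta'\in(\theta,1)$. Let $a=e^{-\theta'd/2}$, $r=a^{-1/\alpha}$ and $P=(1-a)\delta_0+a\delta_{re_1}$. Write $\bar\Phi$ for the Gaussian survival function. The flow fixes $z_\perp=(z_2,\dots,z_d)$ and acts on $z_1$ by increasing maps. It therefore preserves the upper quantile
$$F=(1-a)\bar\Phi(z_1)+a\,\bar\Phi(z_1-r/\sqrt t).$$
Let $\chi$ be the chi-square law with $d-1$ degrees of freedom. For each Borel set $S$, the event $\{F\le a/2,\ |z_\perp|^2\in S\}$ has target probability $\frac a2\chi(S)$. Its probability under $\mu$ is thus at least $\frac a{2K}\chi(S)$.

The inequality $F\le a/2$ forces both $z_1\ge r/\sqrt t$ and $z_1\ge\zeta$, where $\bar\Phi(\zeta)=a/(2(1-a))$. For large $d$ we have $r/\sqrt{T_*}\ge d$. Starts with $t<T_*$ therefore contribute at most $K\bar\Phi(d)\chi(S)=o(a)\chi(S)$. Since $S$ is arbitrary,
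$$\mathbb E\big[g(Z_1^2+s)\mid Z_1\ge\zeta\big]\ge K^{-1}-o(1)\quad\text{uniformly for almost every }s>0, \tag{16}$$
where $Z_1$ is standard Gaussian.

Let $E$ have the law of $Z_1^2-\zeta^2$ given $Z_1\ge\zeta$. Its density is proportional to $e^{-w/2}(\zeta^2+w)^{-1/2}$, so $\mathbb EE\le2$. Let $W\sim\chi_d^2$ be independent of $E$. Since $\zeta^2\le\theta'd+2\log2$, we have $W>\zeta^2$ with probability $1-o(1)$. Taking $s=W-\zeta^2$ in (16) gives
$$\mathbb E\,g(W+E)\ge K^{-1}-o(1).$$
The density of $W$ is unimodal with maximum $O(d^{-1/2})$. Hence the laws of $W+E$ and $W$ are within $O(d^{-1/2})$ in total variation. We conclude that $\mu(t\ge T_*)=\mathbb E\,g(W)\ge K^{-1}-o(1)$. □

### B.7 Proof of Theorem 4

Draw a start $(y_0,t_J)$ as in Appendix B.3, and put $s_0=t_J+\tau$. In this subsection, $Y_s$, $p_s$, $\pi_s$, $D$ and $H$ refer to $P^\circ$. Its scores are available for $s\ge\tau$. It suffices to sample $Y_\tau$ exactly, given $Y_{s_0}=y_0$.

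Let $N=\lceil\log_2(s_0/\tau)\rceil$, $s_n=\max\{2^{-n}s_0,\tau\}$ and $y_n=Y_{s_n}$. We maintain known numbers $A_n\ge H(y_n,s_n)$. Since $H(y_0,s_0)=-\log\big((2\pi s_0)^{d/2}(P*\phi_{t_J})(y_0)\big)$ and $s_0\ge t_J$, Lemma 2(iii) applied to $P$ allows
$$A_0=\log2+(|y_0|+\rho)^2/2t_J.$$

**A computable bound on $H$.** At $(y_n,s_n)$, use $2d$ calls to compute
$$b_n=\max_{w\in\{\pm e_1,\dots,\pm e_d\}}\frac{|D(y_n+\sqrt{s_n}\,w,s_n)-y_n|}{\sqrt{s_n}}.$$
By Lemma 2(i), $b_n\le2+\sqrt{2H(y_n,s_n)}$.

Let $\xi=(X-y_n)/\sqrt{s_n}$ with $X\sim\pi_{s_n}(\cdot\mid y_n)$. The function $\varphi(w)=\log\mathbb Ee^{\langle w,\xi\rangle}$ is convex and vanishes at $0$. Its gradient is $(D(y_n+\sqrt{s_n}w,s_n)-y_n)/\sqrt{s_n}$, so $\varphi(\pm e_i)\le b_n$. Thus $\mathbb P(|\xi_i|>b_n+1+v)\le e^{-v}$, and $\mathbb E|\xi|^2\le d(b_n+3)^2$.

Lemma 2(ii) now gives, for all $y$ and all $s\in[s_{n+1},s_n]$,
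$$H(y,s)\le G_n(y):=A_n+2d(b_n+3)^2+2|y-y_n|^2/s_n.$$
On reaching level $s_{n+1}$, set $A_{n+1}=G_n(y_{n+1})$.

**An exact step.** From $(y,s)$ with $s\in(s_{n+1},s_n]$, move to $s'=s-\eta$, where
$$\eta=\min\Big\{s-s_{n+1},\ \frac{s_n}{16d\,(G_n(y)+1)}\Big\}.$$
By Bayes' rule, the increment $\Delta=Y_{s'}-y$ has density proportional to
$$\phi_\eta(\Delta)\exp\int_0^1g(v)\,\mathrm dv,\qquad g(v)=\langle\Delta,\nabla\log p_{s'}(y+v\Delta)\rangle.$$
Lemma 2(i) gives
$$|g(v)|\le\sqrt{\frac{2H(y,s')}{s'}}\,|\Delta|+\frac{|\Delta|^2}{s'}\le1+\big(H(y,s')+1\big)\frac{|\Delta|^2}{s'}\le\Theta:=1+\frac{|\Delta|^2}{8d\eta}.$$

Propose $\Delta$ from the density proportional to $\phi_\eta e^{\Theta}$. This is a centered Gaussian with covariance $\eta(1-\frac1{4d})^{-1}I_d$. Draw a unit-rate Poisson process on $[0,1]\times[0,2\Theta]$, and accept if no point lies below the graph of $\Theta-g$. Each point costs one score call.

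Given $\Delta$, the acceptance probability is $\exp(\int_0^1g-\Theta)$, so the accepted increment has exactly the required law. Since $\mathbb E\Theta\le7/6$, a trial costs at most $7/3$ expected calls. By Jensen's inequality, it succeeds with probability at least $e^{-7/3}$. Each step therefore costs $O(1)$ expected calls, conditionally on the past.

**Counting steps.** Each step length is determined by earlier points. By the Markov property, all visited points can be realized on one path of the true reverse process. The number of steps between $s_n$ and $s_{n+1}$ is at most
$$1+8d\Big(1+\sup_{s\in[s_{n+1},s_n]}G_n(Y_s)\Big). \tag{17}$$

Condition on the start. The path is a Brownian bridge from $X\sim\pi_{s_0}(\cdot\mid y_0)$ at time $0$ to $y_0$ at time $s_0$, and $\mathbb E|X-y_0|^2\le2s_0A_0$. The bridge representation and Doob's inequality give
$$\mathbb E\sup_{s\in[s_{n+1},s_n]}|Y_s-y_n|^2\le Cs_n(A_0+d),\qquad\mathbb E|y_n-y_0|^2\le s_0(2A_0+d).$$

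For $1\le n<N$, the conditional density of $y_n$ is
$$k(y)=\frac{p_{s_n}(y)\,\phi_{s_0-s_n}(y_0-y)}{p_{s_0}(y_0)}\le2^{d/2}e^{A_0}p_{s_n}(y).$$
Its entropy is at most its cross-entropy with $\mathcal N(y_0,s_0I_d)$, which is at most $\frac d2\log(2\pi s_0)+A_0+\frac d2$. Since $H(\cdot,s_n)=-\log p_{s_n}-\frac d2\log(2\pi s_n)$, it follows that
$$\mathbb EH(y_n,s_n)\le2A_0+d+dn.$$
This also holds for $n=0$. Summing the increments of $A_n$ shows that the supremum in (17) has expectation at most $CdN(A_0+dN)$. The expected number of calls, given the start, is thus at most $Cd^2N^2(A_0+dN)$.

Finally, on $\{J=j\}$ we have $N\le C(1+j)\log(T/\tau)$ and $A_0\le C(1+|B_{t_j}|^2/t_j)$. The last expression has $L^2$ norm at most $Cd$. By Cauchy–Schwarz, the expected total is at most
$$Cd^3\log^3(T/\tau)\sum_{j\ge0}(1+j)^3\,\mathbb P_0(J=j)^{1/2}.$$
By (12), the sum is at most $1+Cd^2e^{-\psi_0/8}$. This is bounded when $C_0$ in (5) is large. □

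### B.8 Proof of Theorem 5

Since $P=P^\circ*\phi_\tau$, the true score is smooth and has linear growth down to $t=0$, by Lemma 2(i). Both SDEs are therefore well posed from every start.

**(i)** By Girsanov's theorem, the likelihood ratio between the two path laws is a stochastic exponential whose driving martingale has quadratic variation at most $2\mathcal E$. Its $p$th moment is at most $e^{p(p-1)\mathcal E}$. This holds in either direction and uniformly in the start, so it also holds after averaging over $\mu$. Applying Lemma 1 in both directions to the event that the output lies in $A$ gives the inequality. The limit follows from Corollary 1.

**(ii)** Let $\mu^*$ be the law of $(Y_{t_J},t_J)$ for the true process $Y=X+B$. By Step 1 of Appendix B.4, $\mu^*=M\mu$. By (10) and (5),
$$\mathrm{TV}(\mu,\mu^*)=\tfrac12\,\mathbb E|1/M_J-1|\le\varepsilon.$$
The event $\{J=j\}$ depends only on levels at or above $t_j$. Hence the exact reverse SDE started from $\mu^*$ reproduces the path $(Y_t)_{t\le t_J}$, and its output has law $P$. By Girsanov's theorem, its KL divergence to the approximate SDE with the same start is at most
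$$\tfrac12\,\mathbb E\int_0^{t_J}|e_t(Y_t)|^2\,\mathrm dt\le\tfrac12\int_0^\infty\mathbb E_{p_t}|e_t|^2\,\mathrm dt.$$
Pinsker's inequality and the triangle inequality complete the proof. □
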